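# ADAPTIVE CONDITIONAL DENSITY ESTIMATION FROM PAIRWISE INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selection of a partition for estimating a conditional density is studied when the observations behave like independent ones at the second order, but are β-mixing only at the rate $j^{-\theta}$. We find the exact order of the remainder that must then be added to the oracle inequality over an anisotropic and possibly inhomogeneous Besov ball. No remainder is needed for $\theta\ge1$. For $0<\theta<1$, the remainder is smaller by a power of $n$ for pairwise independent data than for data whose pairwise correlations have an arbitrarily small sum. In the pairwise independent case, its exponent changes form at $\theta=(\sqrt5-1)/2$ and at $\theta=\sqrt3-1$. We deduce the minimax rates and a necessary and sufficient condition for adaptivity, without logarithmic factors.

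## 1. Introduction

We consider the estimation of a conditional density from a stationary process. Akakpo and Lacour [AL11] select a piecewise polynomial built on a partition into dyadic rectangles. They prove an oracle inequality free of logarithmic factors under two kinds of assumptions: geometric β-mixing, and a condition that controls variances, such as the summability of the maximal correlations between pairs of observations. In their Section 4.4, they point out that a variance inequality is all that matters on one model, and that weakening the assumptions is difficult for the selected estimator. This raises the following question. If the second-order structure of the data is as good as possible, so that they are pairwise independent, what does it cost to select the partition?

For the marginal density, Viennet [Vie97] recovers the rates of the independent case on one model when the coefficients $\beta_j$ are summable. Adaptive procedures have required more. Lerasle [Ler11] assumes $\beta_j=O(j^{-\theta})$ with $\theta>3$, and sufficiently fast polynomial rates of mixing also appear in Comte and Merlevède [CM02], Asin and Johannes [AJ16], and Ammous, Dedecker and Duval [ADD23]. For nonsummable coefficients, Deb and Mukherjee [DM24] give upper bounds for empirical risk minimizers. On the probabilistic side, Janson [Jan88] and Bradley [Bra89] show that the central limit theorem may fail for stationary pairwise independent sequences, even β-mixing ones in the second paper. To our knowledge, no matching upper and lower bounds were known for adaptive estimation from such sequences.

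We answer the question for every polynomial rate of mixing. For $0\le\theta<1$, the best possible remainder in the oracle inequality over a Besov ball is of order

$$n^{-1+(1-\theta)\eta/(\lambda+\eta)}.$$

Here $\lambda$ describes the approximation of the ball by regular partitions. We have $\eta=1$ when the pairwise correlations are summable, however small their sum is required to be. When they vanish, $\eta$ is an explicit function of $\theta$ with three regimes. Thus two assumptions that give the same risk on one model may give different minimax rates. Without any mixing, pairwise independent data allow adaptation neither to inhomogeneity nor to the degree of smoothness.

Several tools are borrowed. Selection by medians of block means follows Lerasle and Oliveira [LO11] and Lecué and Lerasle [LL20], and its analysis by counting sign patterns follows Depersin [Dep24]. Cantor-like sets of indices are used by Merlevède, Peligrad and Rio [MPR09]. The approximation argument is that of Birman and Solomyak [BS67] and Akakpo [Aka12]. The new ingredients are a sharp bound on the tail of a chi-square statistic (Theorem 4.1) and the pairwise independent processes that attain it.

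Section 2 presents the framework and a preliminary estimator. The oracle inequality, its optimality and its consequences are stated in Section 3. Section 4 explains what is special about pairwise independence. The proofs are gathered in Section 5.

## 2. Framework and estimation procedure

**2.1. Framework and notation.** Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with values in $[0,1]^{d_1}\times[0,1]^{d_2}$, and let $d=d_1+d_2$. We write $f$ for the density of $X_i$ and $s(x,\cdot)$ for the density of $Y_i$ given $X_i=x$. We observe $Z_1,\dots,Z_n$. The norm of $\mathbb L_2([0,1]^d)$ is $\|\cdot\|$, and $\|t\|_f^2=\int t^2(x,y)f(x)\,dx\,dy$. Throughout, $M\ge2$ is given and the following holds.

**Assumption (B)** $s\le M$ *and* $1/M\le f\le M$.

Let $\mathcal M$ be the collection of partitions obtained from $[0,1]^d$ by successively cutting a rectangle into two halves along some coordinate. These are the partitions coded by binary trees in [AL11]. Fix $r\in\mathbb N$. For $m\in\mathcal M$, let $|m|$ be its number of rectangles, $S_m$ the space of functions that are polynomials of coordinate degree at most $r$ on each of them, and $s_m$ the orthogonal projection of $s$ on $S_m$. Expanding in Legendre polynomials gives $\|s_m\|_\infty\le M':=(r+1)^dM$. Our benchmark is

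$$\mathcal O_n(s)=\min_{m\in\mathcal M}\Big\{\|s-s_m\|^2+\frac{|m|}{n}\Big\}.$$

**2.2. Dependence assumptions.** Let $\beta_j$ be the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge j})$ and the product of its marginals. Let $\rho(Z_0,Z_j)$ be the maximal correlation between $Z_0$ and $Z_j$. We fix $a\ge1$, $\theta\ge0$, $\vartheta>1$ and $\varrho>0$.

**Assumption $(\beta_\theta)$** *For all $j\ge1$, $\beta_j\le aj^{-\theta}$.*

For $\theta=0$ this is no restriction. We combine it with one of three second-order assumptions.

**Assumption $(D_{var})$** *For all bounded $t$ and all $q\ge1$, $\operatorname{Var}\big(\sum_{i=1}^qt(Z_i)\big)\le\vartheta q\operatorname{Var}(t(Z_1))$.*

**Assumption $(D_{2\text{-}\rho})$** $\sum_{j\ge1}\rho(Z_0,Z_j)\le\varrho$.

**Assumption $(D_{pair})$** *The variables $Z_i$ are pairwise independent.*

The first one is Inequality (4.2) of [AL11], and the second one comes from their Assumption $(D\beta2\text{-}\rho)$. Clearly $(D_{pair})$ implies $(D_{2\text{-}\rho})$, which implies $(D_{var})$ with $\vartheta=1+2\varrho$.

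**2.3. A preliminary estimator.** For a set $I$ of indices, the least-squares contrast is

$$\gamma_I(t)=\frac1{|I|}\sum_{i\in I}\Big[\int t^2(X_i,y)\,dy-2t(Z_i)\Big].$$

Given a finite family $\mathcal T$ of functions, a penalty, and an odd number of intervals of indices, called blocks, we select

$$\hat t\in\operatorname*{argmin}_{t\in\mathcal T}\max_{u\in\mathcal T}T(t,u),\qquad T(t,u)=\operatorname*{median}_{I\text{ block}}\{\gamma_I(t)-\gamma_I(u)\}+\operatorname{pen}(t)-\operatorname{pen}(u).\tag{2.1}$$

This rule is applied in two steps.

In the first half of the sample, place successive intervals $I_1,I_2,\dots$ with $|I_k|=\lfloor n2^{-k-2}\rfloor$, each followed by a gap of the same length. For $j\ge0$, let $\mathcal T_j$ be the union, over $|m|\le2^j$, of finite $n^{-1}$-nets of $\{t\in S_m:\|t\|_\infty\le M'\}$ for the supremum norm. Let $B_j=\kappa2^{j+1}+1$, where $\kappa$ is a large integer depending only on $r$ and $d$. Whenever $q=\lfloor|I_k|/(2B_j)\rfloor\ge1$, take in $I_k$ a set of $B_j$ blocks of length $q$, separated by gaps of length $q$. Call $\hat s_{k,j}$ the element of $\mathcal T_j$ selected with these blocks and no penalty.

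In the second half of the sample, take three blocks of length $\lfloor n/12\rfloor$, each preceded by a gap of that length. With these blocks, select $\tilde s$ among the $\hat s_{k,j}$, using the penalty $2^{k+j}/n$. If there is no candidate, set $\tilde s=1$.

**Proposition 2.1.** *Assume (B), $(D_{var})$ and $(\beta_\theta)$ with $0\le\theta\le1$. For all $u>0$,*

$$\mathbb E\big[\min\{\|s-\tilde s\|^2,u\}\big]\le C\big(\mathcal O_n(s)+un^{-\theta}\big),$$

*where $C$ only depends on $r,d,M,\vartheta,a,\theta$.*

Since the loss is bounded, the oracle inequality $\mathbb E\|s-\tilde s\|^2\le C\mathcal O_n(s)$ holds as soon as $\beta_j=O(1/j)$. From now on, $0\le\theta<1$.

## 3. Main result

**3.1. Oracle inequality.** Let $\boldsymbol\sigma\in(0,r+1)^d$, $1\le p\le\infty$ and $R>0$. We write $\nabla^{r+1}_{l,u}$ for the difference of order $r+1$ and step $u$ in direction $l$, and consider the Besov ball

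$$\mathcal B=\big\{t:\ \|\nabla_{l,u}^{r+1}t\|_p\le Ru^{\sigma_l}\text{ for all }1\le l\le d,\ u>0\big\}.$$

Each norm is taken on the set where the difference is defined. We put $h=(\sum_l1/\sigma_l)^{-1}$, which is $H(\boldsymbol\sigma)/d$ in [AL11], and always assume $h>(1/p-1/2)_+$. Let

$$\lambda=2h\quad\text{if }p\ge2,\qquad\lambda=\max\{2h+1-2/p,\ hp\}\quad\text{if }p<2.$$

Choose one of the three second-order assumptions. Let $\mathcal P(\mathcal B)$ be the set of laws that satisfy it, together with (B), $(\beta_\theta)$ and $s\in\mathcal B$. Under $(D_{var})$ or $(D_{2\text{-}\rho})$, set $\eta=1$. Under $(D_{pair})$, set

$$\eta=\begin{cases}1-\theta&\text{if }0\le\theta\le(\sqrt5-1)/2,\\[2pt] 1/(2+\theta)&\text{if }(\sqrt5-1)/2\le\theta\le\sqrt3-1,\\[2pt] (1-\theta)(2+\theta)/2&\text{if }\sqrt3-1\le\theta<1.\end{cases}\tag{3.1}$$

In all cases $1-\theta\le\eta\le1$. Finally, let

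$$\pi_n=n^{-1+(1-\theta)\eta/(\lambda+\eta)}.$$

Constants below may depend on the parameters defining $\mathcal P(\mathcal B)$, but not on $n$.

**Theorem 3.1.** *There exists an estimator $\bar s$ such that, for every law in $\mathcal P(\mathcal B)$,*

$$\mathbb E\|s-\bar s\|^2\le C\big(\mathcal O_n(s)+\pi_n\big).$$

The estimator $\bar s$ is the projection of $\tilde s$ on a ball, centered at an estimator built from one regular partition. Unlike $\tilde s$, it depends on the parameters of $\mathcal P(\mathcal B)$. The next theorem shows that $\pi_n$ cannot be improved.

**Theorem 3.2.** *There exist $c>0$ and, for all large $n$, a law $\mathbb P_0\in\mathcal P(\mathcal B)$ with $s=f=1$, such that every estimator $\hat s$ satisfies at least one of the following:*

*(i) $\mathbb E_0\|1-\hat s\|^2\ge c\pi_n$;*

*(ii) $\mathbb E\|s-\hat s\|^2\ge cn^\theta\pi_n$ for some law in $\mathcal P(\mathcal B)$ with independent observations.*

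We have $\mathcal O_n(1)=1/n=o(\pi_n)$. For $\theta>0$, we also have $(1-\theta)(\lambda+1)<\lambda+\eta$. Since $\lambda\le2h$, Lemma 5.1 below then gives

$$\mathcal O_n(s)\le Cn^{-2h/(2h+1)}=o(n^\theta\pi_n)\quad\text{uniformly over }\mathcal P(\mathcal B).\tag{3.2}$$

Hence, for $0<\theta<1$, a remainder of order $\pi_n$ is needed whatever the estimator and whatever the constant in front of $\mathcal O_n(s)$.

**3.2. Minimax rates and adaptivity.**

**Corollary 3.1.** *We have*

$$\inf_{\hat s}\sup_{\mathcal P(\mathcal B)}\mathbb E\|s-\hat s\|^2\asymp n^{-2h/(2h+1)}+\pi_n.$$

For $p\ge2$, this is always the rate of the independent case. For $p<2$ and $\theta=0$, it is $n^{-\lambda/(\lambda+1)}$, which a single regular partition already attains. The advantage of nonlinear over linear estimation, described in [DJKP96], has then disappeared.

As an example, take $p=h=1$, where the independent rate is $n^{-2/3}$. Under $(D_{2\text{-}\rho})$, the minimax rate is $n^{-(1+\theta)/2}$ until $\theta=1/3$. Under $(D_{pair})$, it is $n^{-1+(1-\theta)^2/(2-\theta)}$ until $\theta=(5-\sqrt{13})/6$.

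Homogeneous smoothness is also affected when it is unknown.

**Corollary 3.2.** *Let $\mathcal B'\subset\mathcal B$ be another such ball, with parameter $h'\ge h$. One estimator can attain both the rate $n^{-2h/(2h+1)}$ over $\mathcal P(\mathcal B)$ and the rate $n^{-2h'/(2h'+1)}$ over $\mathcal P(\mathcal B')$ if and only if*

$$\frac{(1-\theta)\eta}{\lambda+\eta}\le\frac1{2h'+1}.$$

As $h'$ grows, the critical value of $\theta$ tends to 1, so all three regimes of (3.1) occur.

## 4. Pairwise independent data

**4.1. The tail of a chi-square statistic.** Let $m$ be a regular dyadic partition into $N$ rectangles, called cells. Let $(\varphi_\alpha)$ be an orthonormal basis of the piecewise polynomials of coordinate degree at most $2r$ on $m$, and let

$$\chi_I^2=\sum_\alpha\Big(\frac1{|I|}\sum_{i\in I}\varphi_\alpha(Z_i)-\mathbb E\varphi_\alpha(Z_0)\Big)^2.$$

Under any of our second-order assumptions, $n\mathbb E\chi^2_{\{1,\dots,n\}}\le CN$. Under $(D_{2\text{-}\rho})$, a fixed proportion of that expectation may come from an event of probability $n^{-\theta}$. Pairwise independence rules this out.

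**Theorem 4.1.** *Assume (B), $(D_{pair})$ and $(\beta_\theta)$ with $0<\theta<1$. Let $w=N^\eta$, with $\eta$ given by (3.1), and suppose that $w\le n^{1-\theta}$. There exists $I\subset\{1,\dots,n\}$, depending only on $n,N,\theta$, such that*

$$\mathbb E\big(n\chi_I^2-Cn^\theta w\big)_+\le Cw.$$

The three regimes can be understood from the construction in Section 5.5. Pairwise independence fixes, at each lag, the probability that two observations fall in the same cell. A long stretch of data that imitates another density has too many such coincidences. An excess of total size $w$ can be moved to shorter and shorter lags, and finally cancelled by stretches of some length $L_0\le N$ that contain no coincidence. The construction requires

$$w\le CL_0,\qquad\frac w{L_0}\min\Big\{1,\frac{L_0^2}N\Big\}\le CL_0^{-\theta},\qquad w\le C(NL_0)^{1-\theta}.\tag{4.1}$$

The first condition leaves room for the final stretches. The second makes them compatible with $(\beta_\theta)$, and the third does the same for the stretches that move the excess. One checks that (4.1) holds for $w=N^\eta$ when $L_0$ is of order $N$, $N^{1/(2+\theta)}$ and $N^{\theta/2}$ in the three respective regimes.

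**4.2. Remarks on the assumptions.** Pairwise independence implies the conditional independence in Assumption $(D\beta_{cond})$ of [AL11], so our lower bounds for $(D_{pair})$ apply to it. We prove no upper bound under that condition alone, and our lower bounds do not cover classes defined by a rate of ρ-mixing between the whole past and future. Unlike the estimator of [AL11], ours are not claimed to be quickly computable.

## 5. Proofs

**5.1. Notation and preliminary lemmas.** The positive constants $c$ and $C$ may vary from one occurrence to the next. We use four classical results.

- *Berbee's coupling* [Vie97, proof of Proposition 5.1]. If successive groups of observations are separated by gaps of length at least $q$, they can be coupled with independent groups having the same laws, each of which differs from the original with probability at most $\beta_q$.
- *Warren's bound* [GJ95, Corollary 2.1]. For $B\ge D$, a family of $B$ polynomials of degree at most 2 in $D$ variables takes at most $(16eB/D)^D$ sign patterns.
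- *The Vapnik–Chervonenkis inequality* [DGL96, Theorem 12.5]. Suppose that a class of events has at most $\mathsf S$ traces on any $B$ points. For $B$ i.i.d. variables, the probability that some empirical frequency deviates from its mean by more than $\epsilon$ is at most $8\mathsf S e^{-B\epsilon^2/32}$.
- *Whitney's inequality* [DL93, Chapter 6, Sections 4–5]. The orthogonal projection $P_\delta$ on univariate piecewise polynomials of degree at most $r$ and mesh $\delta$ satisfies $\|t-P_\delta t\|_p^p\le C\delta^{-1}\int_0^\delta\|\nabla_u^{r+1}t\|_p^p\,du$, with the usual change for $p=\infty$.

Let $m_j$ be the regular partition with sidelengths $2^{-\lfloor jh/\sigma_l\rfloor}$, $1\le l\le d$. Then $2^{j-d}\le|m_j|\le2^j$, and each cell of $m_j$ is a union of at most $2^d$ cells of $m_{j+1}$.

**Lemma 5.1.** *If $s\in\mathcal B$ and $0\le s\le M$, then $\|s-s_{m_j}\|^2\le C2^{-j\lambda}$ and $\mathcal O_n(s)\le Cn^{-2h/(2h+1)}$.*

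*Proof.* The projection on $S_{m_j}$ is a product of $d$ univariate projections, which are uniformly bounded in $\mathbb L_p$. Telescoping and Whitney's inequality give $\|s-s_{m_j}\|_p\le C2^{-jh}$. This proves the lemma for $p\ge2$.

Let $p<2$. Since $s-s_{m_j}$ is bounded, we get $\|s-s_{m_j}\|^2\le C2^{-jhp}$. For $K\in m_j$, put $e(K)=\|s-s_{m_j}\|_{\mathbb L_2(K)}$. For $i\ge j$, the equivalence of norms on polynomials and the inclusion $\ell_p\subset\ell_2$ give

$$\|s_{m_{i+1}}-s_{m_i}\|_{\mathbb L_2(K)}\le C2^{i(1/p-1/2)}\|s_{m_{i+1}}-s_{m_i}\|_{\mathbb L_p(K)}.$$

Summing over $i$ with Minkowski's inequality, we obtain

$$\Big(\sum_{K\in m_j}e(K)^p\Big)^{1/p}\le C2^{-jh_0},\qquad h_0=h+\frac12-\frac1p>0.$$

This implies $\|s-s_{m_j}\|^2\le C2^{-2jh_0}$, hence the first claim.

For the second claim, start from $m_0$ and replace a cell by its children as long as $e(K)>2^{-J(h+1/2)}$. At level $j$, at most $\min\{2^j,C2^J2^{-(j-J)h_0p}\}$ cells are replaced. The resulting partition thus has at most $C2^J$ cells and a squared error at most $C2^{-2Jh}$. Take $2^J\asymp n^{1/(2h+1)}$. □

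**5.2. Proof of Proposition 2.1.** The case $\theta=0$ is trivial, so let $\theta>0$. Put $\ell(t)=\|s-t\|_f^2$. Since $T$ is antisymmetric, rule (2.1) has the following property for any $t_*\in\mathcal T$:

$$\text{if }T(t,t_*)\ge\ell(t)/2-A\text{ for all }t\in\mathcal T,\text{ then }\ell(\hat t)\le4A.\tag{5.1}$$

Indeed, $\ell(\hat t)/2-A\le T(\hat t,t_*)\le\max_uT(t_*,u)\le A$.

Let $t,u$ be bounded by $M'$ and let $I$ be a block of length $q$. Then $\gamma_I(t)-\gamma_I(u)$ has mean $\ell(t)-\ell(u)$ and variance at most $C\|t-u\|_f^2/q$. For $y>0$, we have $(\ell(t)+\ell(u))/2+y\ge\sqrt y\,\|t-u\|_f$. Chebyshev's inequality therefore gives

$$\mathbb P\big(\gamma_I(t)-\gamma_I(u)<\ell(t)/2-3\ell(u)/2-y\big)\le\frac{C_0}{qy}.\tag{5.2}$$

*One candidate.* Let $m$ attain $\mathcal O=\mathcal O_n(s)$ and let $|m|\le2^j<2|m|$. Choose $t_*\in\mathcal T_j$ with $\|t_*-s_m\|_\infty\le1/n$. Say that a block used for $\hat s_{k,j}$ is bad for $t$ if the event in (5.2) occurs with $u=t_*$ and $y=8C_0/q$. This has probability at most $1/8$.

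On each model, badness is decided by the sign of a quadratic polynomial in at most $D=(r+1)^d2^j$ coordinates of $t$. There are at most $(4d)^{2^j}$ partitions with at most $2^j$ cells. For independent blocks, the probability that some $t\in\mathcal T_j$ has more than a quarter of bad blocks is thus at most

$$8(64edB_j/D)^De^{-B_j/2048},$$

which is at most $1/8$ for large $\kappa$. By Markov's inequality, Berbee's coupling changes at least a quarter of the blocks with probability at most $4\beta_q$. So, if $\beta_q\le1/32$, (5.1) shows that

$$\mathbb P\big(\ell(\hat s_{k,j})>C2^k\mathcal O\big)\le1/4.\tag{5.3}$$

The candidate exists and the condition on $q$ holds whenever $2^k\mathcal O\le c_1$, for some $c_1>0$.

*Several candidates.* Let $x\ge2$ satisfy $x\mathcal O\le c_1$. Decouple $I_1$ from the subsequent intervals, then $I_2$, and so on. The probability that the events in (5.3) occur for all $k\le\log_2x$ is at most

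$$4x^{-2}+\sum_{k\le\log_2x}4^{1-k}\beta_{|I_k|}\le4x^{-2}+Cn^{-\theta}.$$

Otherwise, some candidate $t_0$ satisfies $\ell(t_0)+\operatorname{pen}(t_0)\le Cx\mathcal O$.

*The final selection.* Up to an event of probability $Cn^{-\theta}$, we may treat the last three blocks and the first half of the sample as independent. Condition on that first half, and apply (5.2) to each candidate $t$ with $u=t_0$ and $y=\operatorname{pen}(t)+x/n$. The probability that the event occurs on two blocks for some candidate is at most

$$C\sum_{k,j}(2^{k+j}+x)^{-2}\le Cx^{-3/2}.$$

By (5.1) and (B),

$$\mathbb P\big(\|s-\tilde s\|^2>Cx\mathcal O\big)\le C(x^{-3/2}+n^{-\theta}).$$

As the loss is bounded, this also holds when $x\mathcal O>c_1$, for large enough $C$. Integrating the tail up to $u$ proves the proposition. □

**5.3. Proof of Theorem 4.1.** Note that $N\le n$. We may assume that $N$ is large, since otherwise the bound $n\mathbb E\chi^2_{\{1,\dots,n\}}\le CN$ suffices.

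*Step 1: a kernel bounded from below.* Write $z\sim z'$ when $z$ and $z'$ are in the same cell. The Legendre basis gives

$$\Big|\sum_\alpha\varphi_\alpha(z)\varphi_\alpha(z')\Big|\le(2r+1)^{2d}N\mathbb 1_{z\sim z'}.$$

Let $\Phi$ be the vector whose coordinates are the $\varphi_\alpha$ and the functions $(2r+1)^d\sqrt N\,\mathbb 1_K$, $K\in m$. Then $0\le\langle\Phi(z),\Phi(z')\rangle\le CN\mathbb 1_{z\sim z'}$. Put $\xi=c(\Phi-\mathbb E\Phi(Z_0))$. The density of $Z_0$ is at most $M^2$, so for small enough $c$,

$$|\xi|^2\le N,\qquad-1\le\langle\xi(z),\xi(z')\rangle\le N\mathbb 1_{z\sim z'}+1,\qquad\Sigma:=\operatorname{Cov}(\xi(Z_0))\preceq\mathrm{Id}.\tag{5.4}$$

*Step 2: the sets of indices.* Define integers $k_1,k_2$ by

$$k_1=\Big\lfloor\frac{\log_2N}{2+\theta}\Big\rfloor,\quad k_2=\log_2N\qquad\text{if }\theta\le\sqrt3-1,$$

$$k_1=\Big\lfloor\frac\theta2\log_2N\Big\rfloor,\quad k_2=k_1+\log_2N\qquad\text{if }\theta>\sqrt3-1.$$

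Let $g_k=\lceil2^k(1+\min_i|k-k_i|)^{-2}\rceil$, so that

$$\beta_{g_k}\le a2^{-k\theta}(1+|k-k_i|)^2,\qquad i=1,2.\tag{5.5}$$

Let $\Lambda_0=\{1\}$, and let $\Lambda_{k+1}$ consist of $\Lambda_k$ followed, after a gap of length $g_k$, by a translate of $\Lambda_k$. Then $|\Lambda_k|=2^k$. Since $1+\sum_kg_k2^{-k-1}\le5$, we have $\Lambda_k\subset[1,5\cdot2^k]$. Put

$$u_k=2^{-k}\sum_{i\ne i'\in\Lambda_k}\langle\xi(Z_i),\xi(Z_{i'})\rangle.$$

By pairwise independence and (5.4),

$$\mathbb Eu_k=0,\qquad-\min\{2^k,N\}\le u_k\le2^kN.\tag{5.6}$$

Let $S',S''$ be the sums of the $\xi(Z_i)$ over the two halves of $\Lambda_{k+1}$. Then

$$u_{k+1}=\frac{u_k'+u_k''}2+v_k,\qquad v_k=2^{-k}\langle S',S''\rangle,\tag{5.7}$$

where $u_k'$ and $u_k''$ have the law of $u_k$. Let $u_{k+1}^\bullet$ and $v_k^\bullet$ be the same quantities computed from two independent halves. Their laws are within total variation distance $\beta_{g_k}$ of the original ones, and $u_{k+1}^\bullet$ also satisfies (5.6) at level $k+1$. Both $v_k$ and $v_k^\bullet$ are centered and at least $-2^k$. Finally, since $\operatorname{Cov}(S')=2^k\Sigma$,

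$$\mathbb E(v_k^\bullet)^2=\operatorname{tr}\Sigma^2\le N.\tag{5.8}$$

*Step 3: the small scales.* We claim that there are $k_*\in\{k_1,k_2\}$ and $t_*>0$ such that $2^{k_*}\le n$ and

$$\max_{k\le k_*}\mathbb E(u_k-t_*)_+\le Cw,\qquad N/t_*\le Cw,\qquad t_*2^{-\theta k_*}\le Cw.\tag{5.9}$$

If $\theta\le\sqrt3-1$, then $w\ge N^{1/(2+\theta)}$. Take $k_*=k_1$ and $t_*=N2^{-k_1}$. The claim follows from $\mathbb E(u_k)_+=\mathbb E(u_k)_-\le2^k$.

Now let $\theta>\sqrt3-1$, so that $w\asymp N2^{-k_1(1+\theta)}\asymp2^{k_2(1-\theta)}$ and $2^{k_2}\le n$. Let $B$ be the largest power of two not exceeding $N^{\theta(1-\theta)/12}$. Thus $B^6N^{1-\theta}\le w$. For powers of two $q,q'$, consider two independent copies of the process, restricted to $\Lambda_{\log_2q}$ and $\Lambda_{\log_2q'}$. Let $V_{q,q'}$ be the number of pairs of observations, one from each copy, that share a cell. The following lemma is proved at the end of this subsection.

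**Lemma 5.2.** *There is a constant $Q$ such that, for every power of two $L\le N$,*

$$\mathbb E\big[V_{L,L}\mathbb 1_{V_{L,L}>Q(1+BL^2/N)}\big]\le CB^6L^{2-\theta}/N.$$

Let $k_1\le k<k_2$ and $L=2^k$. If $L\le N$, put $y_k=Q(N/L+BL)+L$. Since $v_k^\bullet\le NV_{L,L}/L+L$ by (5.4), the lemma gives $\mathbb E(v_k^\bullet-y_k)_+\le CB^6L^{1-\theta}$. If $L>N$, put $y_k=L$. Then (5.8) gives $\mathbb E(v_k^\bullet-y_k)_+\le N/L$.

For a centered variable $v$, we have $\mathbb E(v-y)_+=-\mathbb E\min\{v,y\}$. Here $\min\{v,y_k\}$ takes its values in $[-L,y_k]$, so

$$\mathbb E(v_k-y_k)_+\le\mathbb E(v_k^\bullet-y_k)_++(y_k+L)\beta_{g_k}.$$

Summing with the help of (5.5), we find

$$\sum_{k_1\le k<k_2}\mathbb E(v_k-y_k)_+\le C\big(N2^{-k_1(1+\theta)}+B^6N^{1-\theta}+2^{k_2(1-\theta)}\big)\le Cw.$$

For $k\le k_1$, we have $u_k\le2^{k_2}$. For $k_1<k\le k_2$, iterating (5.7) writes $u_k$ as an average of copies of $u_{k_1}$, plus an average of copies of $v_i$ for each $k_1\le i<k$. By convexity, (5.9) holds with $k_*=k_2$ and $t_*=2^{k_2}+\sum_ky_k\asymp2^{k_2}$.

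*Step 4: the large scales.* For $k\ge k_*$, let $t_k=t_*(1+k-k_*)^4$ and

$$\psi_k(x)=\int_0^{(x-t_*)_+}\min\{y/t_k,1\}\,dy.$$

The function $\psi_k$ is convex and satisfies $\psi_{k+1}\le\psi_k$ and $(x-t_*-t_k)_+\le\psi_k(x)\le(x-t_*)_+$. Its square root is Lipschitz with constant $(2t_k)^{-1/2}$. Put $a_k=\mathbb E\psi_k(u_k)$. By (5.7), (5.8), convexity and Minkowski's inequality,

$$\big(\mathbb E\psi_{k+1}(u^\bullet_{k+1})\big)^{1/2}\le\sqrt{a_k}+\sqrt{N/t_{k+1}}.$$

Both $u_{k+1}$ and $u_{k+1}^\bullet$ are centered. On their range, $x-\psi_{k+1}(x)$ lies between $-\min\{2^{k+1},N\}$ and $2t_{k+1}$. Hence

$$a_{k+1}\le\mathbb E\psi_{k+1}(u^\bullet_{k+1})+e_k,\qquad e_k=\big(2t_{k+1}+\min\{2^{k+1},N\}\big)\beta_{g_k}.$$

From (5.5) and (5.9), we get $\sum_{k\ge k_*}\sqrt{e_k}\le C\sqrt w$. Indeed, the terms in $t_{k+1}$ contribute at most $C(t_*2^{-\theta k_*})^{1/2}$. The other terms contribute at most $CN^{(1-\theta)/2}$ if $\theta\le\sqrt3-1$, and are dominated by the first ones otherwise. Moreover, $\sum_{k\ge k_*}\sqrt{N/t_k}\le C\sqrt w$ and $a_{k_*}\le Cw$. Therefore $a_k\le Cw$ for all $k\ge k_*$.

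Take $I=\Lambda_k$, with $k$ the largest integer such that $5\cdot2^k\le n$. Then $n\chi_I^2\le C(N+u_k)$. By (5.9), $N$, $t_*$ and, if $k\ge k_*$, $t_k$ are all at most $Cn^\theta w$. The theorem follows from the bound on $a_k$ if $k\ge k_*$, and from (5.9) otherwise. □

*Proof of Lemma 5.2.* For $q,q'\le L$ and $y\ge y_0:=2+M^2BL^2/N$, put

$$\tau(q,q',y)=\frac N{qq'}\,\mathbb E\big[V_{q,q'}\mathbb 1_{V_{q,q'}>y}\big].$$

Every cell has probability at most $M^2/N$. Pairwise independence within each copy thus gives $\mathbb E[V_{q,q'}(V_{q,q'}-1)]\le(M^2qq'/N)^2$. Consequently

$$\tau(q,q',y)\le\frac{Cqq'}{Ny}\le\frac CL\qquad\text{if }qq'\le BL.\tag{5.10}$$

Suppose now that $qq'>BL$, so that $q,q'>B$. The first set of indices consists of $B$ translates of $\Lambda_{\log_2(q/B)}$. By Berbee's coupling and (5.5), the corresponding groups of observations agree with independent ones outside an event $F$ such that

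$$\mathbb P(F)\le CB(q/B)^{-\theta}\log^2N\le CB^3q^{-\theta}.$$

Independently, define $F'$ for the second copy. We bound the contributions of $F\cap F'$, $F^c$ and $F'^c$.

Let $H,H'$ be the vectors of cell counts of the two samples. We have $|\mathbb EH|\le Mq/\sqrt N$ and $\operatorname{Cov}(H)\preceq(M^2q/N)\,\mathrm{Id}$. By Schwarz's inequality,

$$|\mathbb E[H\mathbb 1_F]|\le\frac M{\sqrt N}\Big(q\mathbb P(F)+\sqrt{q\mathbb P(F)}\Big)\le\frac{CB^3q^{1-\theta}}{\sqrt N}.$$

Since $V_{q,q'}=\langle H,H'\rangle$, it follows that $\mathbb E[V_{q,q'}\mathbb 1_{F\cap F'}]\le CB^6(qq')^{1-\theta}/N$.

Next, condition on the second sample. On $F^c$, $V_{q,q'}$ equals a sum $T=\sum_{b=1}^BT_b$ of independent nonnegative variables, with $\mathbb ET\le M^2qq'/N\le y/B$. We argue as in Hoffmann-Jørgensen's inequality. If $T>2y$, then $T_b>y$ or $T-T_b>y$, so

$$\mathbb E[T\mathbb 1_{T>2y}]\le\sum_b\mathbb E[T_b\mathbb 1_{T_b>y}]+\mathbb E[T]\,\mathbb P(T>y)\le\sum_b\mathbb E[T_b\mathbb 1_{T_b>y}]+\frac1B\mathbb E[T\mathbb 1_{T>y}].$$

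Choose an integer $i$, depending only on $\theta$, such that $B^i\ge N$. After $i$ iterations,

$$\mathbb E[T\mathbb 1_{T>2^iy}]\le2\sum_b\mathbb E[T_b\mathbb 1_{T_b>y}]+\mathbb E[T]/N.$$

Integrate over the second sample, and treat $F'^c$ symmetrically. Altogether,

$$\tau(q,q',2^iy)\le2\tau(q/B,q',y)+2\tau(q,q'/B,y)+CB^6L^{-\theta}.$$

Starting from $q=q'=L$, we reach the case (5.10) in at most $i$ steps. Hence $\tau(L,L,2^{i^2}y_0)\le CB^6L^{-\theta}$, as claimed. □

**5.4. Proof of Theorem 3.1.** Here and in Section 5.5, $j$ is the largest integer with $2^j\le n^{(1-\theta)/(\lambda+\eta)}$. We set $m=m_j$, $N=|m|$, $w=N^\eta$ and $\delta^2=N^{-\lambda}$. Then

$$w\le n^{1-\theta},\qquad w/n\asymp n^{-\theta}\delta^2\asymp\pi_n.\tag{5.11}$$

There is a set of indices $I$ such that

$$\mathbb E(\chi_I^2-C\delta^2)_+\le C\pi_n.\tag{5.12}$$

If $\eta=1$, this follows from $(D_{var})$ with $I=\{1,\dots,n\}$. Otherwise it is Theorem 4.1.

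Let $\Pi$ be the orthogonal projection on the span of the $\varphi_\alpha$. Let $\Theta$ be the set of pairs $(s',f')$, made of a conditional density in $\mathcal B$ and a density, that satisfy (B). For two such pairs, we claim that

$$\|s'-s\|\le C\big(\|\Pi(s'f'-sf)\|+\delta\big).\tag{5.13}$$

Put $v=s'_m-s_m$ and $b(x)=\int v(x,y)s'_m(x,y)\,dy$. Both are in the range of $\Pi$, and $\|b\|\le M'\|v\|$. Using the identity $(s'-s)f=(s'f'-sf)-s'(f'-f)$ and Lemma 5.1, we get

$$\|v\|_f^2\le\int v\,(s'f'-sf)-\int b\,(f'-f)\,dx+C\delta\|v\|.$$

Since $s$ and $s'$ integrate to 1 in $y$, the two integrals combine into $\int(v-b)(s'f'-sf)$. This is at most $C\|v\|\,\|\Pi(s'f'-sf)\|$, and (5.13) follows.

Let $\hat g=\sum_\alpha\big(|I|^{-1}\sum_{i\in I}\varphi_\alpha(Z_i)\big)\varphi_\alpha$, so that $\|\hat g-\Pi(sf)\|=\chi_I$. In a fixed dense sequence of $\Theta$, let $(\hat s_0,\hat f_0)$ be the first pair that minimizes $\|\hat g-\Pi(s'f')\|$ up to $\delta$. By (5.13), $\|\hat s_0-s\|\le C(\chi_I+\delta)$. By (5.12), for a large enough constant $C_1$, the variable $\zeta=(\|\hat s_0-s\|-C_1\delta)_+$ satisfies $\mathbb E\zeta^2\le C\pi_n$.

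Let $\bar s$ be the projection of $\tilde s$ on the closed $\mathbb L_2$-ball with center $\hat s_0$ and radius $C_1\delta$. This projection is a contraction and moves $s$ by $\zeta$, so

$$\|s-\bar s\|\le\min\{\|s-\tilde s\|,2C_1\delta\}+\zeta.$$

Proposition 2.1 and (5.11) conclude the proof. □

**5.5. Proof of Theorem 3.2.** We first build sequences on an alphabet of $2N$ letters by inserting random words into an i.i.d. background. The insertion is a hard-core thinning of Matérn type.

**Lemma 5.3.** *Let $W^0,\dots,W^J$ be random words with lengths $\ell_0\le\dots\le\ell_J$, each letter of which is uniformly distributed, and let $W^0$ be drawn uniformly without replacement. Let $\nu_k\ge0$ satisfy $\sum_k\nu_k\ell_k\le1/8$. There is a stationary sequence $(A_i)$ made of disjoint copies of these words and of single uniform letters, all independent given their positions, in which a copy of $W^k$ starts at a given site with probability $\nu_k$. Its mixing coefficients satisfy*

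$$\beta_q\le C\nu_0\ell_0\min\{1,\ell_0^2/N\}\mathbb 1_{3\ell_0\ge q}+C\sum_{k\ge1:\,3\ell_k\ge q}\nu_k\ell_k.$$

*Proof.* Start from i.i.d. uniform background letters. Independently for all $i$ and $k$, put at site $i$, with probability $p_k$, a mark of type $k$ with span $[i,i+\ell_k-1]$. Accept it if its span meets the span of no other mark of type at least $k$. Accepted spans are disjoint, and the intensity of accepted marks of type $k$ is

$$p_k(1-p_k)^{2\ell_k-2}\prod_{k'>k}(1-p_{k'})^{\ell_k+\ell_{k'}-1}.$$

By downward induction and the intermediate value theorem, we can choose $p_k\in[\nu_k,2\nu_k]$ so that this equals $\nu_k$.

On an accepted span of type $k\ge1$, write a fresh copy of $W^k$. On an accepted span of type 0, write a fresh copy of $W^0$ only if the background has a repeated letter there. The word on that span then has the law of $W^0$. This defines $(A_i)$.

The letter $A_i$ depends on the marks of type $k$ only through those in $[i-2\ell_k,i+\ell_k]$, and on the background only through site $i$ and the spans of type 0 that contain it. For each $k$ with $3\ell_k\ge q$, delete the marks of type $k$ in $[-2\ell_k,\ell_k]$, and call $A'$ the resulting sequence. Then $(A'_i)_{i\le0}$ and $(A'_i)_{i\ge q}$ are functions of disjoint sets of independent variables. Hence $\beta_q\le3\mathbb P(A\ne A')$.

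For $A\ne A'$ to occur, either a mark of type at least 1 has been deleted, or $3\ell_0\ge q$ and some mark of type 0 in $[-3\ell_0,2\ell_0]$ has a repeated background letter on its span. A union bound gives the result. □

*Step 1: the alternatives.* Let $\phi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi(x,y)\,dy=0$. Let $\phi_K$ be its copy on $K\in m$, obtained by an affine change of variables. Put $s_\omega=1+\sum_K\omega_K\phi_K$. Suppose that $\omega$ has $N_0$ nonzero entries, all of modulus $\alpha$. If $\delta_l$ denotes the $l$-th sidelength of the cells, then

$$\|\nabla_{l,u}^{r+1}s_\omega\|_p\le C\alpha(N_0/N)^{1/p}\min\{1,u/\delta_l\}^{r+1}\le C\alpha(N_0/N)^{1/p}N^hu^{\sigma_l}.$$

Take $N_0=N$ if $p\ge2$ and $N_0=\lceil N^{1-hp}\rceil$ otherwise. Take $\alpha=cN^{-h}(N/N_0)^{1/p}$. For small $c$, $s_\omega$ is a conditional density in $\mathcal B$, bounded by 2. Moreover,

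$$\mu:=\alpha^2N_0/N\asymp\delta^2,\qquad\|s_\omega-1\|^2=\mu\|\phi\|^2.$$

We draw the support of $\omega$ uniformly and its signs independently. Thus $\mathbb E\omega_K=0$ and $\mathbb E\omega_K\omega_{K'}=\mu\mathbb 1_{K=K'}$.

The letters are the pairs $(K,e)\in m\times\{-1,1\}$. Given $(A_i)$, we draw the $Z_i$ independently, with density $N\mathbb 1_K(1+e\phi_K)$ when $A_i=(K,e)$. Uniform letters give uniform observations, and letters with law $(1+e\omega_K)/(2N)$ give observations with density $s_\omega$. This operation preserves stationarity and pairwise independence, and increases neither the β-mixing coefficients nor the maximal correlations.

*Step 2: the words.* Let $L$ be the power of two in $[2n,4n)$, and let $\epsilon>0$ be a small constant. Under $(D_{pair})$, let $L_0\le N$ be a power of two satisfying (4.1), and set $L_i=\min\{N^iL_0,L\}$ for $i\ge1$, stopping when $L$ is reached. We use the following words.

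(a) A word of length $L$: draw $\omega$, then i.i.d. letters with law $(1+e\omega_K)/(2N)$. Its intensity is $\nu=\frac N{2N-1}\cdot\frac{\epsilon w}{\mu L^2}$.

(b) A word of length $L$: draw half of the cells at random, then i.i.d. uniform letters among those attached to these cells. Its intensity is $\frac{N-1}{2N-1}\cdot\frac{\epsilon w}{L^2}$.

(c) For each $i\ge1$, a word of length $L_i$, made of $G=L_i/L_{i-1}$ pieces of length $L_{i-1}$. Split the alphabet at random into $G$ equal groups, and fill each piece with i.i.d. uniform letters from its own group. Its intensity is $\epsilon w/L_i^2$.

(d) A word of length $L_0$ drawn without replacement. Its intensity is $\epsilon w/L_0^2$.

Under $(D_{var})$ and $(D_{2\text{-}\rho})$, we use word (a) only.

By (5.11), words (a) and (b) cover a proportion at most $C\epsilon n^{-\theta}$ of the sites, and $\nu L\asymp\epsilon n^{-\theta}$. The words (c) cover the proportions $\epsilon w/L_i$. These decrease geometrically and are at most $C\epsilon L_i^{-\theta}$, by (5.11) and the third condition of (4.1). The first two conditions of (4.1) control word (d). Hence, for small $\epsilon$, Lemma 5.3 applies and gives $(\beta_\theta)$.

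*Step 3: the laws of pairs.* For two uniform letters, call *excess* their joint density with respect to the uniform law, minus 1. The excess of $(A_0,A_q)$ is obtained by adding the excesses of all pairs of positions at distance $q$ within each word, weighted by the intensity of that word.

At letters $(K,e)$ and $(K',e')$, any two positions have excess $\mu ee'\mathbb 1_{K=K'}$ in word (a), and $(N\mathbb 1_{K=K'}-1)/(N-1)$ in word (b).

If only word (a) is used, the maximal correlation between $A_0$ and $A_q$ is therefore $\nu\mu(L-q)_+/N$. Since $w=N$ in that case, the sum over $q\ge1$ is at most $\epsilon$. This gives $(D_{2\text{-}\rho})$ and $(D_{var})$ for small $\epsilon$.

Suppose now that all the words are used. Put $F_\ell(q)=(\ell-q)_+/\ell^2$ and

$$\mathsf E=\frac{2N\mathbb 1_{(K,e)=(K',e')}-1}{2N-1}=\frac{Nee'\mathbb 1_{K=K'}+(N\mathbb 1_{K=K'}-1)}{2N-1}.$$

Words (a) and (b) together contribute $\epsilon wF_L(q)\mathsf E$. The laws of words (c) and (d) are invariant under permutations of the alphabet, so their excesses are multiples of $\mathsf E$. In word (c), the excess is $(G-1)\mathsf E$ within a piece and $-\mathsf E$ between two pieces. Its contribution is

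$$\frac{\epsilon w}{L_i^2}\big(G^2(L_{i-1}-q)_+-(L_i-q)_+\big)\mathsf E=\epsilon w\big(F_{L_{i-1}}(q)-F_{L_i}(q)\big)\mathsf E.$$

Word (d) contributes $-\epsilon wF_{L_0}(q)\mathsf E$. The total telescopes to zero for every $q\ge1$, so $(D_{pair})$ holds.

*Step 4: the risk.* Let $\mathbb P_0$ be the law of the resulting process, for which $s=f=1$. Let $\mathbb E_\omega$ refer to i.i.d. observations with density $s_\omega$. With probability $(L-n+1)\nu\ge cn^{-\theta}$, the whole sample lies within one copy of word (a). Since $\|1-\hat s\|^2\ge\mu\|\phi\|^2/2-\|s_\omega-\hat s\|^2$, we obtain

$$\mathbb E_0\|1-\hat s\|^2\ge cn^{-\theta}\Big(\frac{\mu\|\phi\|^2}2-\max_\omega\mathbb E_\omega\|s_\omega-\hat s\|^2\Big).$$

If the maximum exceeds $\mu\|\phi\|^2/4$, then (ii) holds by (5.11). Otherwise (i) holds. □

**5.6. Proof of Corollaries 3.1 and 3.2.** The upper bounds in both corollaries follow from Theorem 3.1 and Lemma 5.1, applied to $\mathcal B$ and to $\mathcal B'$.

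In Corollary 3.1, Theorem 3.2 gives the lower bound $c\pi_n$. The lower bound $cn^{-2h/(2h+1)}$ is the classical one for independent data. It follows from Assouad's lemma applied to the functions $s_\omega$ with $N_0=N\asymp n^{1/(2h+1)}$ and $\alpha=cN^{-h}$: changing one sign gives a squared $\mathbb L_2$-distance and a squared Hellinger distance of order $\alpha^2/N\asymp1/n$.

In Corollary 3.2, suppose first that $\theta>0$ and that an estimator attains both rates. By (3.2), alternative (ii) of Theorem 3.2 fails for large $n$, so (i) holds. Since $\mathbb P_0\in\mathcal P(\mathcal B')$, we get $\pi_n\le Cn^{-2h'/(2h'+1)}$, which is the stated condition. Finally, if the condition fails at $\theta=0$, it also fails for some small $\theta>0$ by continuity. The corresponding classes of laws are smaller, so the two rates cannot both be attained at $\theta=0$ either. □
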